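# How Rare Can Optimization Be? The Regret–Update Tradeoff in Stochastic Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic matching bandits, a platform assigns $N$ agents to $K$ arms, and each arm chooses among its agents by an unknown multinomial logit (MNL) model. Finding the best assignment is NP-hard. Kim and Oh showed that $O(\log\log T)$ optimization updates suffice for $\widetilde O(\sqrt T)$ regret. We determine how many updates are necessary. Our learners see all feedback immediately, may change the assignment in every round, and run in polynomial time except at $M$ moments of their choice, when their computation is unlimited. We prove that the optimal exponent of $T$ in the regret is exactly $1/(2-2^{-M})$ if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and is $1/2$ for every $M$ otherwise. Under subexponential hardness, the number of updates needed for $\widetilde O(\sqrt T)$ regret is $\log_2\log T-\log_2\log\log T\pm O(1)$. In contrast, when the rewards are randomly perturbed, one update gives regret polylogarithmic in $T$.

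## 1 Introduction

A dispatch platform must learn which requests its drivers accept, and it must solve a hard assignment problem to use what it has learned. Kim and Oh [2026] model both tasks as *stochastic matching bandits* (SMB). They reduce the computational burden by running the exact solver on only $O(\log\log T)$ occasions. Similar guarantees are known for combinatorial semi-bandits [Kim et al., 2025] and reinforcement learning [Hu et al., 2026].

These guarantees come from batching, and $\log\log T$ batches are known to be necessary [Gao et al., 2019]. However, a platform that wants to avoid its solver has no reason to ignore its data. Between solver runs it can refit its model, run local search, round relaxations, or switch among thousands of stored assignments. It can also wait until the data show that a new solver run is needed. Lower bounds for batches say nothing about such a platform. This leaves a basic question:

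> *If only optimization is expensive, how often must a learner optimize?*

We show that in the worst case this extra freedom does not improve the regret exponent. An efficient learner with $M$ updates does no better than a learner with $M+1$ batches.

**Summary of Our Contributions.** Let $\alpha_M=1/(2-2^{-M})$, which equals $1,\frac23,\frac47,\dots$ for $M=0,1,2,\dots$ Let $r$ be the feature rank and $L$ the assortment capacity.

- **A lower bound for rare optimization.** Under subexponential hardness, every efficient learner with $M$ updates has regret $\widetilde\Omega(Kr^{1-\alpha_M}T^{\alpha_M})$ (Corollary 5.3). The bound allows free preprocessing, arbitrary computation during updates, and update times that depend on the data.
- **The exact tradeoff.** We match this bound for $L=2$ (Theorem 6.2). The optimal exponent is $\alpha_M$ precisely when $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Corollary 6.3). Under subexponential hardness, we determine the number of updates needed for $\widetilde O(\sqrt T)$ regret up to an additive constant (Corollary 6.4).
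- **One update in smoothed markets.** If the rewards are randomly perturbed, one update gives regret polylogarithmic in $T$, and this update cannot be removed unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 7.1).

## 2 Related Work

**Matching and MNL Bandits.** The closest work is Kim and Oh [2026]. They obtain regret $\widetilde O(\kappa^{-1}K^{3/2}\sqrt{rT})$ and $\widetilde O(rK^{3/2}\sqrt T)$, where $\kappa$ is an MNL curvature parameter. They compare these rates with statistical and batch lower bounds, but do not prove that the solver calls are necessary. Lee and Oh [2026] study efficient experimental design for a single MNL assortment.

**Batch Learning and Rare Oracle Calls.** The exponents $\alpha_M$ come from batched bandits [Perchet et al., 2016; Gao et al., 2019]. Doubly logarithmic schedules also appear under switching costs [Cesa-Bianchi et al., 2013] and with regression oracles [Simchi-Levi and Xu, 2022]. Our algorithm combines the epoch induction of Simchi-Levi and Xu, the greedy batch design of Li and Scarlett [2022], and the determinant-doubling rule of Abbasi-Yadkori et al. [2011].

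**Computational Lower Bounds.** Oracle lower bounds in online learning typically hide the problem behind a black box [Hazan and Koren, 2016; Attias et al., 2026]. In SMB, the feasible set and the rewards are explicit. Hardness results for explicit problems, such as Oki and Sakaue [2024], concern learners with no access to a hard solver.

Our argument builds on hardness with preprocessing [Bruck and Naor, 1990; Feige and Jozeph, 2012] and on a simple search version of hard-core distributions [Impagliazzo, 1995]. The choice between one large item and two small items follows Lenstra et al. [1990]. Hiding a signal among $r$ alternatives follows Auer et al. [2002b].

**Smoothed Analysis.** Our one-update algorithm uses the isolation phenomenon [Mulmuley et al., 1987; Beier and Vöcking, 2006] together with the shattering lemma of Pajor [1985].

## 3 Problem Statement

Agent $n\in[N]$ has a known feature $x_n\in\mathbb R^d$, and arm $k\in[K]$ has an unknown parameter $\theta_k\in\mathbb R^d$. Both have Euclidean norm at most one. The feature matrix $X$ has rank $r\ge1$. The rewards $w_{n,k}\in[0,1]$ are known.

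An *assignment* $S=(S_1,\dots,S_K)$ consists of disjoint sets of at most $L\le N$ agents. Write $u_{n,k}=x_n^\top\theta_k$. Independently of the other arms, arm $k$ accepts $n\in S_k$ with probability
$$p_k(n\mid S_k)=\frac{e^{u_{n,k}}}{1+\sum_{n'\in S_k}e^{u_{n',k}}},$$
and otherwise accepts nobody. The learner observes all choices. Define
$$R(S)=\sum_k\sum_{n\in S_k}w_{n,k}\,p_k(n\mid S_k),\qquad \Delta(S)=\max_{S'}R(S')-R(S).$$
The regret $\mathcal R(t)$ is the expected sum of $\Delta$ over the assignments played in rounds $1,\dots,t$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log(NKT)$.

**Learners.** The *public instance* is $I=(N,K,L,T,X,w)$, with rational entries. Its size $|I|$ is $T$ plus its bit length. A learner is a randomized program on a fixed universal Turing machine, with two privileges.

1. *Preprocessing.* Its initial configuration is an arbitrary, possibly random, function of $I$. This is free.
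2. *Updates.* At the start of any round it may request an update. Its configuration is then replaced by an arbitrary, possibly random, function of $I$ and the history.

The learner has *running time* $s$ if its configurations have length at most $s$ and it takes at most $s$ steps outside these privileges. It is *efficient* if $s\le|I|^{O(1)}$. It *makes $M$ updates* if, for every $\theta$, the expected number of updates is at most the integer $M$. One update can include any number of calls to an exact solver.

**Hardness.** A *perfect matching* of $H\subseteq[q]^3$ is a set of $q$ triples of $H$ that pairwise differ in every coordinate. Let $\mathsf{size}(q)$ be the size of the smallest Boolean circuit deciding whether $H$ has one. The problem is NP-complete [Karp, 1972], so $\mathsf{size}(q)$ is polynomially bounded if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Our results with logarithmic precision use a quantitative assumption.

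**Assumption 3.1.** There is $\gamma>0$ such that $\mathsf{size}(q)\ge2^{q^\gamma}$ for all large $q$.

This holds, for example, if 3SAT on $n$ variables requires circuits of size $2^{\Omega(n)}$ for all large $n$.

## 4 Optimization versus Adaptivity: Why Batch Lower Bounds Do Not Apply

For $L=1$, the offline problem is bipartite matching. An efficient learner then needs no updates, although the batch lower bounds still hold. A lower bound on updates must therefore be computational.

NP-hardness alone is not enough, for three reasons. First, hardness encoded in the known rewards is removed by preprocessing. Second, if the instance has one hidden scale, the learner can wait until that scale becomes visible and then update once. Third, the learner can skip an update whenever its current problem happens to be easy.

We address these difficulties together. Our rewards create many nearly tied assignments, and the unknown preferences determine a hard problem among them. We place independent hard problems at $M+1$ scales in the same market. Each problem is drawn from a distribution on which every small circuit usually fails. An update made before a scale becomes visible then acts only as preprocessing for that scale.

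## 5 A Lower Bound for Rare Optimization Updates

Throughout this section, either $L=2$ and $r$ is arbitrary, or $r=1$ and $L\ge2$ is arbitrary. We take $d=r$.

**Cells.** Fix $q$ and a scale $\eta\in(0,1/4]$. A *cell* has $3q$ element agents, one for each value of each coordinate of $[q]^3$. We identify a triple $z$ with its three element agents $z_1,z_2,z_3$.

For every $z\in[q]^3$, the cell has three arms $A_z,B_z,C_z$, two agents $b_z,c_z$, and $2r$ *probe* agents. Two of these probes have feature $\mathbf e_i$ for each $i\in[r]$. All other agents have feature zero. The nonzero rewards are as follows.

| Arm | Primary agent and reward | Secondary agents and reward |
|---|---|---|
| $A_z$ | $b_z$: $1$ | probes of $z$: $\omega=\dfrac{7(3+2\eta)}{48(1+\eta)}$ |
| $B_z$ | $b_z$: $1$ | $c_z$ and $z_1$: $1/2$ |
| $C_z$ | $c_z$: $1/4$ | $z_2$ and $z_3$: $1/8$ |

**Hidden Preferences.** The cell hides a set $H\subseteq[q]^3$ that has a perfect matching, and a type $\iota_z\in[r]$ for each triple. For $z\notin H$, set
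$$\theta_{A_z}=\log(1+\eta)\,\mathbf e_{\iota_z}.$$
All other parameters are zero. The public instance does not depend on $H$ or $\iota$.

An assignment *selects* $z$ if it gives $z_1$ to $B_z$ and both $z_2,z_3$ to $C_z$. It *solves* the cell if the selected triples form a perfect matching of $H$.

**Lemma 5.1 (Decoding).** *In any market containing the cell, the maximum total revenue of its arms is attained using only its own agents. An assignment that does not solve the cell falls short of this maximum by at least $\eta/13$.*

**Scales.** Fix integers $0=t_0<t_1<\dots<t_{M+1}=T$. Rounds $t_j+1,\dots,t_{j+1}$ form *window $j$*. For each $j=0,\dots,M$, include $G$ cells at scale $\eta_j$, where
$$G=\left\lfloor\frac{K}{7(M+1)q^3}\right\rfloor,\qquad \frac1{\eta_j}=\left\lceil4(M+1)q^{3/2}\sqrt{\max\{1,t_j/r\}}\right\rceil.$$
A cell has $3q^3$ arms and at most $7rq^3$ agents, so the cells fit when $N\ge rK$. The remaining arms and agents have zero rewards.

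The following theorem is unconditional. The proofs for this section are in Appendices A.1–A.3.

**Theorem 5.2.** *There is a universal constant $c_1$ with the following property. Suppose that*
$$N\ge rK,\qquad K\ge7(M+1)q^3,\qquad \mathsf{size}(q)>(sNKT)^{c_1}.$$
*For every learner that has running time $s$ and makes $M$ updates on this market, there are $\theta$ and $j\in\{0,\dots,M\}$ such that*
$$\mathcal R(t_{j+1})\ \ge\ \frac{K\,(t_{j+1}-t_j)}{2000\,(M+1)^3q^{9/2}\sqrt{\max\{1,t_j/r\}}}.$$

**Corollary 5.3.** *Under Assumption 3.1, for every efficient learner there is a constant $c$ such that the following holds for all large $T$. Suppose that $N\ge rK$, $K\ge\log^c(NT)$ and $M+1\le\log_2\log_2(T/r)$. If the learner makes $M$ updates, then on some instance with these parameters*
$$\mathcal R(T)\ \ge\ \frac{K\,r^{1-\alpha_M}\,T^{\alpha_M}}{\log^c(NT)}.$$

**Remark 5.4 (Market size).** Some lower bound on $K$ is necessary. For $L=2$ there are at most $(N+1)^{2K}$ assignments. If $K\le\log T/\log(N+1)$, an efficient learner can enumerate them.

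## 6 A Matching Algorithm

The algorithm uses the ordinary offline solver. Given nonnegative rewards $w'$ and utilities $u'$, with $w'$ and $e^{u'}$ rational, $\textsf{Solve}(w',u')$ returns an assignment of maximum revenue.

**Estimation.** We play each assignment for a *block* of $m=\lceil11L\log(eT)\rceil$ rounds. Let $h(a)=\sum_{i=1}^a1/i$, with $h(0)=0$. If arm $k$ accepts agent $n$ in $a_n$ rounds of a block and accepts nobody in $a_0$ rounds, we record
$$y_{n,k}=h(a_n)-h(a_0).$$
This is a nearly unbiased estimate of $u_{n,k}$. Harmonic corrections of this kind are classical in entropy estimation [Grassberger, 1988].

**Scheduling.** Epoch $\tau=0,\dots,M$ has $J_\tau$ blocks, where $1\le J_0\le\dots\le J_M\le T$ and $m\sum_\tau J_\tau\ge T$. Set
$$\Gamma=\lceil4Kr\log(1+T)\rceil,\quad \beta=2+h(m)\sqrt{2\log(2NKT^2)},\quad E_\tau=e^4\beta\sqrt{K\Gamma/J_\tau}.$$
Choose a rational $\varepsilon_\tau\in[3E_\tau,4E_\tau]$, and let $\lambda_\tau=J_\tau\varepsilon_{\tau-1}/\Gamma$ for $\tau\ge1$. In epoch $\tau$, we write $\hat p_k$ and $\hat R_\tau$ for the choice probabilities and revenue under the current estimate $\hat u^\tau$.

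> **Algorithm 1.** Set $\hat u^0=0$. For $\tau=0,\dots,M$:
>
> 1. **Plan.** Set $V_k=I_d$ for all $k$. For $i=1,\dots,J_\tau$:
>    - If $\tau=0$, let $S^i$ be a maximum-weight bipartite matching for the weights $\|x_n\|^2_{V_k^{-1}}$.
>    - If $\tau\ge1$, check whether $i=1$ or $\prod_k\det V_k$ has more than doubled since the last solver call. If so, set $S^i=\textsf{Solve}(w',\hat u^\tau)$ with $w'_{n,k}=w_{n,k}+\lambda_\tau\|x_n\|^2_{V_k^{-1}}$. Otherwise set $S^i=S^{i-1}$.
>    - Add $\sum_{n\in S_k^i}\hat p_k(n\mid S_k^i)\,x_nx_n^\top$ to each $V_k$.
> 2. **Play.** Play each $S^i$ for one block and record $y^i_{n,k}$. Stop after round $T$.
> 3. **Estimate.** Set $\hat\theta_k=V_k^{-1}\sum_i\sum_{n\in S_k^i}\hat p_k(n\mid S_k^i)\,x_n\,y^i_{n,k}$. Clip $x_n^\top\hat\theta_k$ to $[-1,1]$. Round it by at most $1/T$ to $\hat u^{\tau+1}_{n,k}\in[-1,1]$ whose exponential is a rational with $O(\log T)$ bits.

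Each planning step with $\tau\ge1$ is one update. The next two results are proved in Appendix A.4.

**Proposition 6.1 (Number of Solver Calls).** *Algorithm 1 makes at most $M$ updates, each with at most $1+Kr\log_2(1+T)$ solver calls. All its other work takes polynomial time.*

**Theorem 6.2.** *For every $M$, Algorithm 1 with a suitable schedule achieves*
$$\mathcal R(T)=\widetilde O\big((M+1)\,K\,(Lr)^{1-\alpha_M}\,T^{\alpha_M}\big).$$
*With another schedule, it makes $O(\log T/\log\log T)$ updates and achieves $\mathcal R(t)=\widetilde O(K\sqrt{Lrt})$ for all $t\le T$.*

**Discussion on Tightness.** For $L=2$, Theorem 6.2 matches Corollary 5.3 in $K$, $r$ and $T$, up to logarithmic factors. For bounded $L$, it also removes the extra $\sqrt K$ in the bounds of Kim and Oh [2026]. The dependence on $T$ is settled in general by two corollaries, proved in Appendix A.5.

**Corollary 6.3 (Dichotomy).** *Fix $M\ge0$. Let $a^*(M)$ be the infimum of all $a$ for which an efficient learner with $M$ updates has regret $\mathrm{poly}(N,K)\,T^a$ on all instances. Then*
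$$a^*(M)=\begin{cases}\dfrac1{2-2^{-M}}&\text{if }\mathsf{NP}\not\subseteq\mathsf{P/poly},\\[2mm] 1/2&\text{if }\mathsf{NP}\subseteq\mathsf{P/poly}.\end{cases}$$

**Corollary 6.4 (Number of Updates).** *Under Assumption 3.1, the following hold for efficient learners.*

1. *For $\mathcal R(T)\le\mathrm{poly}(N,K,\log T)\sqrt T$, it is necessary and sufficient to make $\log_2\log T-\log_2\log\log T\pm O(1)$ updates.*
2. *For $\mathcal R(t)\le\mathrm{poly}(N,K,\log T)\sqrt t$ at all $t\le T$, it is necessary and sufficient to make $\Theta(\log T/\log\log T)$ updates.*

*The constants depend on $\gamma$ and on the polynomials bounding the regret and running time.*

## 7 Without Adversarial Ties

The lower bound uses near-ties at many scales. Random perturbations remove most of them. In a *$\phi$-smoothed market*, $X$ and $\theta$ are fixed first. The rewards $w_{n,k}\in[0,1]$ are then drawn independently, with densities bounded by a known integer $\phi$. The learner reads their binary expansions sequentially as needed, and each reward counts as one symbol in $|I|$. Regret is also averaged over $w$.

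**Theorem 7.1.** *In $\phi$-smoothed markets, an efficient learner with one update achieves*
$$\mathcal R(T)\le\phi^2L^3N^2K^5r\cdot\mathrm{polylog}(NKT).$$
*Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient learner without updates achieves regret $\mathrm{poly}(N,K,\phi)\,T^a$ for any $a<1$.*

The learner explores briefly and uses its update to list all nearly optimal assignments. When the estimates are accurate, this list has constant expected size. The learner then runs an ordinary bandit algorithm on the list. The proof is in Appendix A.6.

## 8 Conclusion

We determined the tradeoff between regret and optimization updates in stochastic matching bandits. Under subexponential hardness, a doubly logarithmic number of updates is necessary even with unrestricted feedback and switching. Under random perturbations, one update is enough.

**Limitations.** The lower bounds for efficient learners are conditional, which Corollary 6.3 shows is unavoidable. Tightness in $K$ and $r$ together is proved for $L=2$ and $N\ge rK$. We do not determine the optimal dependence on $L$, the number of solver calls needed within an update, or the best polynomial in Theorem 7.1.

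## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- I. Attias, S. Hanneke and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002a.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002b.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
- J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. IEEE Trans. Inf. Theory, 1990.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- U. Feige and S. Jozeph. Universal factor graphs. ICALP, 2012.
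- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- P. Grassberger. Finite sample corrections to entropy and dimension estimates. Physics Letters A, 1988.
- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- H. Hu, J. Qian and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
- R. Karp. Reducibility among combinatorial problems. Complexity of Computer Computations, 1972.
- J. Kim and M. Oh. Stochastic matching bandits with rare optimization updates. NeurIPS, 2026. arXiv:2509.04194.
- J. Kim, M. Vojnović and M. Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS, 2025.
- J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592, 2026.
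- J. K. Lenstra, D. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. Math. Programming, 1990.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- T. Oki and S. Sakaue. No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.
- A. Pajor. Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, 1985.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. Ann. Statist., 2016.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.

## A Appendix

### A.1 Proof of Lemma 5.1

Call $e^{u_{n,k}}$ the *attraction* of agent $n$ at arm $k$. Consider an arm with primary reward $\bar w$ and secondary reward $w$. In each row of the table, $w\le\bar w/2$, and the primary agent has attraction one.

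The primary agent alone yields $\bar w/2$. No assortment yields more, since every other agent has reward at most $\bar w/2$. Without the primary agent, the revenue is at most $wv/(1+v)$, where $v$ is the total attraction of the secondary agents present. Agents from elsewhere in the market only increase the denominator.

Arm $A_z$ receives at most two of its own probes, because $L=2$ or $r=1$. Without $b_z$, its maximum revenue is therefore
$$\omega\,\frac{2(1+\eta)}{3+2\eta}=\frac7{24}\quad(z\notin H),\qquad \frac{2\omega}3=\frac7{24}-\delta\quad(z\in H),$$
where $\delta=\frac{7\eta}{72(1+\eta)}$. Since $\eta\le1/4$, we have $\eta/13\le\delta\le1/48$.

The following cases are exhaustive and bound the total revenue of $A_z,B_z,C_z$.

| Case | Upper bound |
|---|---|
| $A_z$ lacks $b_z$ | $\frac7{24}-\delta\mathbf 1\{z\in H\}+\frac12+\frac18=\frac{11}{12}-\delta\mathbf 1\{z\in H\}$ |
| $A_z$ has $b_z$; $B_z$ lacks $c_z$ or $z_1$ | $\frac12+\frac14+\frac18=\frac{11}{12}-\frac1{24}$ |
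| $A_z$ has $b_z$; $B_z$ has $c_z,z_1$; $z$ is not selected | $\frac12+\frac13+\frac1{16}=\frac{11}{12}-\frac1{48}$ |
| $A_z$ has $b_z$; $B_z$ has $c_z,z_1$; $z$ is selected | $\frac12+\frac13+\frac1{12}=\frac{11}{12}$ |

Thus each triple earns at most $11/12$, and each unselected triple of $H$ earns at most $11/12-\delta$. If $P$ is the set of selected triples, the cell earns at most
$$\tfrac{11}{12}q^3-\delta|H|+\delta|P\cap H|.$$
Selected triples use disjoint element agents. Hence $|P\cap H|\le q$, with equality only if the cell is solved.

To attain the bound with $|P\cap H|=q$, fix a perfect matching of $H$. For its triples, give $\{b_z\}$, $\{c_z,z_1\}$ and $\{z_2,z_3\}$ to $A_z$, $B_z$ and $C_z$ respectively. For every other triple, give these arms the two probes of type $\iota_z$, $\{b_z\}$ and $\{c_z\}$ respectively. ∎

### A.2 Proof of Theorem 5.2

We first obtain a hard distribution from worst-case hardness.

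**Lemma A.1.** *Let $\rho\in(0,1)$ and $\sigma\ge1$. At least one of the following holds.*

1. *There is a distribution $\mathcal D$ on sets $H$ that have perfect matchings, such that every circuit of size $\sigma$ outputs a perfect matching of $H\sim\mathcal D$ with probability less than $\rho$.*
2. *$\mathsf{size}(q)\le\lceil q^3/\rho\rceil\,(\sigma+O(q^3))$.*

*Proof.* Suppose the first statement fails. Start with all sets that have perfect matchings. While any remain, take a circuit that succeeds on at least a $\rho$ fraction of them, and remove those on which it succeeds. After $\lceil q^3/\rho\rceil$ steps, at most $2^{q^3}e^{-q^3}<1$ sets remain.

Now run all the chosen circuits, check each output with $O(q^3)$ gates, and accept if one is a perfect matching of the input. This decides the problem. ∎

Set $\rho=1/(4(M+1))$ and $\sigma=(sNKT)^{c_0}$, where the universal constant $c_0$ is fixed in Step 3. Since $q^3/\rho\le K$, a sufficiently large $c_1$ excludes the second statement. Independently in every cell, draw $H\sim\mathcal D$ and independent uniform types $\iota_z$. Let $\mathbb P$ be the resulting law of the parameters and the interaction.

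**Step 1: A window without updates.** Let $F_j$ be the event that no update occurs at the start of a round in window $j$. The expected number of updates is at most $M$, so $\sum_{j=0}^M\mathbb P(F_j^c)\le M$. We may therefore fix $j$ with
$$\mathbb P(F_j)\ge\frac1{M+1}.\tag{1}$$
Fix a cell at scale $\eta_j$, with hidden variables $(H,\iota)$. Let $Z$ collect the hidden variables of all other cells. Let $\mathcal S$ be the event that $F_j$ occurs and this cell is solved in some round of window $j$.

**Step 2: The earlier history reveals little about the cell.** Define a second law $\mathbb Q$. The hidden variables are drawn as before. During the first $t_j$ rounds, all parameters of the fixed cell are replaced by zero. Afterwards the true parameters are used.

Fix $(Z,H,\iota)$ and a round $t\le t_j$. The two feedback laws differ only at the arms $A_z$ of this cell with $z\notin H$. Given the assortment of $A_z$, let $\pi_{t,z,i}$ be the probability under zero utilities that it accepts an agent with feature $\mathbf e_i$. Then $\sum_i\pi_{t,z,i}\le1$.

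With $\pi=\pi_{t,z,\iota_z}$, the KL divergence from the zero-utility choice law to the true one is
$$\log(1+\pi\eta_j)-\pi\log(1+\eta_j)\le\pi\eta_j^2/2.$$
Updates depend only on the public instance and the history, so they add no term in the chain rule. Under $\mathbb Q$, the first $t_j$ rounds are independent of $\iota$. Averaging over the types gives
$$\mathbb E_\iota\,\mathrm{KL}\big(\mathbb Q^{\le t_j}_{Z}\,\big\|\,\mathbb P^{\le t_j}_{Z,H,\iota}\big)\le\frac{t_jq^3\eta_j^2}{2r}.$$
Here histories include the learner's configurations.

Given the hidden variables and this history, the two experiments continue in the same way. Pinsker's and Jensen's inequalities now give
$$\mathbb P(\mathcal S)\le\mathbb Q(\mathcal S)+\frac{\eta_j}2\sqrt{\frac{t_jq^3}r}\le\mathbb Q(\mathcal S)+\frac1{8(M+1)}.\tag{2}$$

**Step 3: The window is simulated by a small circuit.** Generate each choice in window $j$ from an independent uniform $U\in[0,1]$, by taking the first option whose cumulative probability is at least $U$.

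Let $\xi$ consist of $Z$, $\iota$, the configuration at the end of round $t_j$, the learner's subsequent coin flips, and these uniform variables. Under $\mathbb Q$, the variable $\xi$ is independent of $H$.

Fix $\xi$ and build a circuit with input $H$. It simulates window $j$, stops if an update is requested, and outputs the selected triples as soon as the fixed cell is solved.

This simulation can be made exact. Every attraction is $1$ or $1+\eta_l$ for some $l$, and $1/\eta_l$ is an integer. So all cumulative probabilities are fractions whose denominators are at most some $D=\mathrm{poly}(N,K,T)$. Replace each $U$ by the smallest fraction with denominator at most $D$ that is at least $U$. This changes no comparison.

The circuit stores these fractions, the rest of $\xi$, and $I$. It simulates at most $s$ machine steps and $KT$ choices. Its size is therefore at most $(sNKT)^{c_0}$ for a universal $c_0$.

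Whenever $\mathcal S$ occurs, the circuit outputs a perfect matching of $H$. Lemma A.1 and independence give
$$\mathbb Q(\mathcal S)\le\frac1{4(M+1)}.\tag{3}$$

**Step 4: Regret.** By (1)–(3), the cell remains unsolved throughout window $j$ with probability at least $1/(2(M+1))$. This holds for each of the $G$ cells built for window $j$.

By Lemma 5.1, all cells can attain their maxima simultaneously. Thus $\Delta(S)$ is the sum of their nonnegative shortfalls, and
$$\mathbb E_\theta\,\mathcal R(t_{j+1})\ge G\cdot\frac{\eta_j}{13}\cdot\frac{t_{j+1}-t_j}{2(M+1)}.$$
Finally,
$$G\ge\frac K{14(M+1)q^3},\qquad \frac1{\eta_j}\le5(M+1)q^{3/2}\sqrt{\max\{1,t_j/r\}}.$$
Since $14\cdot13\cdot5\cdot2<2000$, some $\theta$ satisfies the stated bound. ∎

### A.3 Proof of Corollary 5.3

Let $a=(T/r)^{\alpha_M}$. For $1\le j\le M+1$, put $\bar t_j=r\,a^{2-2^{1-j}}$ and $t_j=\lfloor\bar t_j\rfloor$. Then $t_{M+1}=T$ and $t_1\ge\max\{r,ra/2\}$.

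For $1\le j\le M$, the condition on $M$ gives
$$\bar t_{j+1}/\bar t_j=a^{2^{-j}}\ge(T/r)^{2^{-M-1}}\ge2.$$
Hence $t_{j+1}-t_j\ge t_{j+1}/2\ge\bar t_{j+1}/4$. Also $\bar t_{j+1}\sqrt{r/\bar t_j}=ra$. Whichever window Theorem 5.2 selects, it yields
$$\mathcal R(T)\ge\frac{K\,r^{1-\alpha_M}T^{\alpha_M}}{8000\,(M+1)^3q^{9/2}}.\tag{4}$$

An efficient learner has $s\le(NKT)^{O(1)}$ on these markets, and $K\le N$. Under Assumption 3.1, the hardness condition holds for $q=\lceil(c'\log(NT))^{1/\gamma}\rceil$ with a sufficiently large constant $c'$. Choose $c$ so that $\log^c(NT)$ exceeds the denominator of (4). This also ensures $K\ge7(M+1)q^3$. ∎

### A.4 Proofs of Proposition 6.1 and Theorem 6.2

Fix an epoch and write $J=J_\tau$. Let $V_{k,i}$ be the matrix after $i$ planning iterations, and define
$$W_i(S)=\sum_k\sum_{n\in S_k}\hat p_k(n\mid S_k)\,\|x_n\|^2_{V_{k,i}^{-1}}.$$
This is nonincreasing in $i$. A solver call made with the matrices $V_{k,i}$ maximizes $\hat R_\tau+\lambda_\tau W_i$.

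The matrix $V_{k,J}-I_d$ has rank at most $r$ and trace at most $T$. Therefore $\prod_k\det V_{k,J}\le(1+T)^{Kr}$, which bounds the number of doublings. The remaining work is bipartite matching and arithmetic on numbers of polynomial bit length. This proves Proposition 6.1.

For positive semidefinite $A$ and positive definite $V$, we have $\det(V+A)/\det V\ge1+\operatorname{tr}(V^{-1}A)$. For each of our increments this trace is at most one. Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_{i=1}^J2W_{i-1}(S^i)\le4\sum_k\log\det V_{k,J}\le\Gamma.\tag{5}$$

**Lemma A.2.** *With probability at least $1-1/T$, for every completed epoch $\tau$ and every assignment $S$,*
$$|\hat R_{\tau+1}(S)-R(S)|\le e^4\beta\sqrt{K\,W_J(S)}+K/T.$$

*Proof.* Let $a\sim\mathrm{Bin}(m,p)$. From $h(a)=\int_0^1\frac{1-v^a}{1-v}\,dv$ we obtain
$$\mathbb E\,h(a)=\int_0^p\frac{1-(1-v)^m}v\,dv=\sum_{i=1}^m\frac{1-(1-p)^i}i=h(m)+\log p+\sum_{i>m}\frac{(1-p)^i}i.$$
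Every choice probability, including that of accepting nobody, is at least $e^{-1}/(1+eL)\ge1/(11L)$. For such $p$, the last sum lies between $0$ and $e^{-pm}/(pm)\le1/T$. Hence
$$|\mathbb E\,y^i_{n,k}-u_{n,k}|\le1/T,\qquad |y^i_{n,k}|\le h(m).$$

Condition on the history before the epoch. The plan is then fixed and the blocks are independent. Fix $k$ and an agent's feature $x$, and write $V=V_{k,J}$. Then
$$x^\top(\hat\theta_k-\theta_k)=-x^\top V^{-1}\theta_k+\sum_i\sum_{n\in S^i_k}\hat p_k(n\mid S_k^i)\,(x^\top V^{-1}x_n)\,(y^i_{n,k}-u_{n,k}).$$
Put $g_i=\sum_{n\in S_k^i}\hat p_k(n\mid S_k^i)\,|x^\top V^{-1}x_n|$. Cauchy–Schwarz gives
$$\sum_ig_i^2\le x^\top V^{-1}(V-I_d)V^{-1}x\le\|x\|_{V^{-1}}^2.$$

The regularization term has absolute value at most $\|x\|_{V^{-1}}$. The mean of the sum has absolute value at most $\sum_ig_i/T\le\|x\|_{V^{-1}}$. The contribution of block $i$ lies in an interval of length $2h(m)g_i$. By Hoeffding's inequality,
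$$|x^\top(\hat\theta_k-\theta_k)|\le\beta\|x\|_{V^{-1}}$$
except with probability $1/(NKT^2)$. Take a union bound over agents, arms and at most $T$ epochs. Clipping does not increase the error, and rounding adds at most $1/T$.

The derivative of the revenue of arm $k$ in $u_{n,k}$ is $p_k(n\mid S_k)$ times the difference between $w_{n,k}$ and that revenue. Its absolute value is at most $p_k(n\mid S_k)$. For any utilities in $[-1,1]$, this probability is at most $e^4\hat p_k(n\mid S_k)$. The mean value theorem gives
$$|\hat R_{\tau+1}(S)-R(S)|\le e^4\beta\sum_k\sum_{n\in S_k}\hat p_k(n\mid S_k)\|x_n\|_{V_{k,J}^{-1}}+K/T.$$
Cauchy–Schwarz completes the proof. ∎

**Lemma A.3.** *On the event of Lemma A.2, every epoch $\tau\ge1$ that is reached satisfies*
$$|\hat R_\tau(S)-R(S)|\le\varepsilon_{\tau-1}+\Delta(S)/4\quad\text{for all }S,\tag{6}$$
*and $\sum_{i=1}^{J_\tau}\Delta(S^i)\le4J_\tau\varepsilon_{\tau-1}$.*

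*Proof.* Note that $K/T\le E_\tau$ for every $\tau$.

In epoch zero, a singleton is accepted with estimated probability $1/2$, so $2W_{i-1}(S^i)$ is the maximum matching weight. Keeping the agent of largest weight from each $S_k$ shows that this weight is at least $W_{i-1}(S)\ge W_J(S)$. By (5), $W_J(S)\le\Gamma/J_0$. Therefore
$$|\hat R_1(S)-R(S)|\le2E_0,\tag{7}$$
which proves (6) for $\tau=1$.

Assume (6) in epoch $\tau$. Write $\varepsilon=\varepsilon_{\tau-1}$ and $\hat\Delta(S)=\max_{S'}\hat R_\tau(S')-\hat R_\tau(S)$. By (6), the maxima of $\hat R_\tau$ and $R$ differ by at most $\varepsilon$. Thus
$$\tfrac34\Delta(S)-2\varepsilon\le\hat\Delta(S)\le\tfrac54\Delta(S)+2\varepsilon.\tag{8}$$

Suppose $S^i$ was computed from the matrices $V_{k,i'}$, where $i'\le i-1$. The doubling rule gives $\det V_{k,i-1}\le2\det V_{k,i'}$ for each $k$. Since also $V_{k,i-1}\succeq V_{k,i'}$, we get $V_{k,i-1}\preceq2V_{k,i'}$. Hence $W_J\le W_{i'}\le2W_{i-1}$.

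Optimality of $S^i$ now gives, for every $S$,
$$\hat R_\tau(S^i)+2\lambda_\tau W_{i-1}(S^i)\ge\hat R_\tau(S)+\lambda_\tau W_J(S).$$
Average over $i$, and use (5) and $\lambda_\tau\Gamma/J=\varepsilon$:
$$\frac1J\sum_i\hat\Delta(S^i)+\lambda_\tau W_J(S)\le\varepsilon+\hat\Delta(S).\tag{9}$$
Taking $S$ to maximize $\hat R_\tau$ bounds the average of $\hat\Delta(S^i)$ by $\varepsilon$. By (8), the average of $\Delta(S^i)$ is at most $4\varepsilon$.

For general $S$, let $v=\Delta(S)/\varepsilon$. Equations (8) and (9) give $W_J(S)\le(\Gamma/J)(3+5v/4)$. Since $\sqrt{3+5v/4}\le2+v/2$ and $\varepsilon\ge3E_\tau$, Lemma A.2 yields
$$|\hat R_{\tau+1}(S)-R(S)|\le3E_\tau+E_\tau v/2\le\varepsilon_\tau+\Delta(S)/6.$$
This completes the induction. ∎

The failure event contributes at most $K$ to the regret. For a round $t$ in epoch $\tau$, Lemma A.3 therefore gives
$$\mathcal R(t)=\widetilde O\Big(Km\Big(J_0+\sum_{l=1}^\tau J_l\sqrt{r/J_{l-1}}\Big)\Big).\tag{10}$$

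**First schedule.** If $T<mr$, the trivial bound $KT$ suffices. Otherwise let $a=(T/(mr))^{\alpha_M}$ and $J_\tau=\lceil r\,a^{2-2^{-\tau}}\rceil$. Then $J_M=\lceil T/m\rceil$, and each term in the inner parentheses of (10) is at most $2ra$. The regret is $\widetilde O((M+1)Kmra)$, which is the first claim.

**Second schedule.** Let $\ell=\max\{2,\lceil\log T\rceil\}$, $M=\lceil\log T/\log\ell\rceil$ and $J_\tau=\min\{T,\ell^\tau\}$. In epoch zero, the regret is at most $Kt\le K\sqrt{mt}$. In epoch $\tau\ge1$ we have $t\ge mJ_{\tau-1}$, so the sum in (10) is at most $M\ell\sqrt{rt/m}$. This gives the second claim. ∎

### A.5 Proofs of Corollaries 6.3 and 6.4

**Corollary 6.3.** Theorem 6.2 gives $a^*(M)\le\alpha_M$. Suppose an efficient learner with $M$ updates has regret $O((NK)^bT^a)$ with $a<\alpha_M$. Take $r=1$, $L=2$, $N=K=7(M+1)q^3$ and $T=q^c$, where $c$ is an integer with $c(\alpha_M-a)>6b+5$.

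For all large $q$, this regret guarantee contradicts (4). The hardness condition of Theorem 5.2 must therefore fail, so
$$\mathsf{size}(q)\le(sNKT)^{c_1}=q^{O(1)}.$$
Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Conversely, suppose $\mathsf{NP}\subseteq\mathsf{P/poly}$. The offline problem is an NP optimization problem whose values are rationals of polynomial bit length. Binary search and self-reduction give polynomial-size circuits for $\textsf{Solve}$. Preprocessing can supply such a circuit. Algorithm 1 with $O(\log\log T)$ epochs then runs efficiently without updates, so $a^*(M)\le1/2$. The reverse inequality is the standard $\Omega(\sqrt T)$ bound for two-armed Bernoulli bandits with means near $1/2$, which is the case $N=2$, $K=L=1$. ∎

**Corollary 6.4.** We use
$$2^{-M-2}\le\alpha_M-\tfrac12\le2^{-M-1}.$$
If $2^M\ge\log T/\log\log T$, then $T^{\alpha_M}\le\sqrt{T\log T}$. Both sufficiency claims thus follow from Theorem 6.2.

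For necessity, take $r=1$, $L=2$ and $N=K=\lceil(2\log T)^c\rceil$, with $c$ and $q$ as in Appendix A.3.

In the first claim, there is nothing to prove if $M+1>\log_2\log_2T$. Otherwise Corollary 5.3 forces $T^{2^{-M-2}}\le\log^{O(1)}T$. This means $2^M=\Omega(\log T/\log\log T)$.

In the second claim, we may assume $M+1\le\log_2T$. Increase $c$ by one, so that $K\ge7(M+1)q^3$. Let $\ell=T^{1/(M+1)}\ge2$, and set $t_j=\lfloor\ell^j\rfloor$ for $j\ge1$. Every window satisfies
$$t_{j+1}-t_j\ge t_{j+1}/2,\qquad t_{j+1}/\max\{1,t_j\}\ge\ell/2.$$
Theorem 5.2 gives an instance and a round $t$ with $\mathcal R(t)/\sqrt t\ge\sqrt\ell/\log^{O(1)}T$. Hence $\ell\le\log^{O(1)}T$, and $M=\Omega(\log T/\log\log T)$. ∎

### A.6 Proof of Theorem 7.1

View an assignment as a set of agent–arm pairs. Let $\mathcal F_x=\{S:\Delta(S)\le x\}$ and $\Lambda=22L\phi NK$.

**Lemma A.4.** *For every $x>0$, $\mathbb E|\mathcal F_x|\le e^{\Lambda x}$.*

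*Proof.* A family *shatters* a set $D$ if every subset of $D$ equals $S\cap D$ for some member $S$. Pajor's lemma states that a finite family of sets shatters at least as many sets as it has members.

Fix a nonempty set $D$ of pairs that the family of all assignments shatters, and condition on the rewards outside $D$. Let $f_0$ be the best revenue among assignments that avoid $D$. It is now a constant.

For $\nu\in D$, let $f_\nu$ be the best revenue among assignments with $S\cap D=\{\nu\}$. This depends only on $w_\nu$. It is a maximum of affine functions whose slopes are at least $1/(11L)$.

If $\mathcal F_x$ shatters $D$, then $|f_\nu-f_0|\le x$ for every $\nu\in D$. Each condition confines $w_\nu$ to an interval of length at most $22Lx$. By independence, $D$ is shattered with probability at most $(22L\phi x)^{|D|}$. Summing over $D$, including the empty set, gives
$$\mathbb E|\mathcal F_x|\le(1+22L\phi x)^{NK}\le e^{\Lambda x}.\qquad∎$$

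**The learner.** Run epoch zero of Algorithm 1 with $J_0=\lceil(8e^4\beta\Lambda)^2K\Gamma\rceil$. This costs at most
$$KmJ_0=\widetilde O(\phi^2L^3N^2K^5r).$$
If $mJ_0\ge T$, this quantity bounds the regret of any learner, so assume $mJ_0<T$.

Use the update to list all assignments whose estimated revenue is within $1/(2\Lambda)$ of the estimated optimum. If there are more than $T$, keep any $T$ of them. Then run UCB1 on the list, with the rewards rounded down to multiples of $1/(KT)$. Everything outside the update takes polynomial time.

**Its regret.** By (7), with probability at least $1-1/T$ every revenue estimate has error at most $1/(4\Lambda)$. The untruncated list then contains an optimal assignment and is contained in $\mathcal F_{1/\Lambda}$. By Lemma A.4 and Markov's inequality, $|\mathcal F_{1/\Lambda}|>T$ has probability at most $e/T$. The two failure events contribute $O(K)$ regret.

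For payoffs in $[0,K]$, UCB1 plays an action with gap $g$ at most $8K^2\log T/g^2+5$ times in expectation [Auer et al., 2002a]. Rounding changes each gap by at most $1/T$. Outside the failure events, the expected regret after the update, given $w$ and the list, is thus at most
$$2+\sum_{S:\ 2/T<\Delta(S)\le1/\Lambda}\left(\frac{32K^2\log T}{\Delta(S)}+5\Delta(S)\right).$$

For $x\le1/\Lambda$, the expected number of assignments with $0<\Delta(S)\le x$ is at most $e^{\Lambda x}-1\le2\Lambda x$. Each dyadic range $x/2<\Delta(S)\le x$ therefore contributes $O(\Lambda K^2\log T)$ in expectation. There are $O(\log T)$ ranges, which proves the upper bound.

**One update is necessary.** Suppose an efficient learner without updates has smoothed regret $O((NK\phi)^bT^a)$ with $a<1$. Given an arbitrary instance, run it on the rewards
$$w'_{n,k}=(1-1/\phi)\,w_{n,k}+U_{n,k}/\phi,$$
where the $U_{n,k}$ are independent and uniform on $[0,1]$. Preprocessing draws these rewards and stores the polynomially many bits that the learner can read.

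The arms' choices do not depend on the rewards, so the simulation is exact. Its regret for the original rewards is at most $O((NK\phi)^bT^a)+2KT/\phi$. Taking $\phi=\lceil T^{(1-a)/(b+1)}\rceil$ gives an exponent below $1=\alpha_0$. By Corollary 6.3, $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎
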